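\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cL{{\mathcal L}}
\def\sP{{\mathsf P}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title[Sample thresholds for spurious minima]
{Depth and the sample threshold for spurious minima in strongly overparametrized Deep Learning networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider deep learning (DL) networks with $L$ hidden layers of width $m$ and $Q\le m$ outputs, trained with the $\cL^2$ cost on $N$ linearly independent inputs, so that zero loss is always attainable. We determine how large $N$ can be before a non-global local minimum can appear. For every smooth non-polynomial activation with positive derivative, this threshold is infinite for $L=1$, of order $m^2/Q$ for $L=2$ and $Q\ge3$, and between $m+2$ and $3m-4$ for all $L\ge3$ and $Q\ge9$. A third hidden layer therefore raises the width needed to exclude such minima from order $\sqrt{QN}$ to order $N$.
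\end{abstract}

\maketitle

\section{Introduction}

A feed-forward network can fit arbitrary labels when its training inputs are linearly independent. Chen and Moore \cite{CM} construct the zero loss minimizers explicitly. They also observe that extra layers, which are not needed for fitting, give the training Jacobian new ways to lose rank, and they leave the consequences for optimization open. Every non-global local minimum lies in this rank-deficient set. This suggests a quantitative question: {\em how many linearly independent samples can a network be given before such a minimum can appear, and how does that number depend on the depth?}

We answer this up to absolute constants for networks with at least nine outputs. With one hidden layer there is no limit. With two hidden layers of width $m$, the limit is reached when the number of scalar labels is comparable to $m^2$. With three or more it is linear in $m$, although the network has more parameters than before. The result covers softplus, sigmoid and hyperbolic tangent activations, and it measures the harm done by depth in the regime of \cite{CM}.

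\section{Deep Neural Networks}

Throughout, the activation $\sigma:\R\to\R$ is $C^\infty$, satisfies $\sigma'>0$, and is not a polynomial. It acts on matrices entrywise. The input matrix $H_0=X\in\R^{M\times N}$ has linearly independent columns, as is generic in the strongly overparametrized regime $M>N$ of \cite{CM}. There are $L$ hidden layers of width $m$ and an affine output layer of dimension $Q\le m$:
\[
 Z_\ell=W_\ell H_{\ell-1}+b_\ell\one^T,\qquad H_\ell=\sigma(Z_\ell)\in\R^{m\times N}\quad(1\le\ell\le L),
\]
\[
 F=Z_{L+1}=W_{L+1}H_L+b_{L+1}\one^T\in\R^{Q\times N}.
\]
We write $\theta$ for the weights and biases. For labels $Y\in\R^{Q\times N}$, the cost is
\[
 \cC(\theta)=\frac1{2N}\|F(\theta)-Y\|^2 .
\]

\subsection{Spurious minima}

Zero loss is attainable for every $Y$. We call a local minimum of $\cC$, strict or not, {\em spurious} if its cost is positive. Let $N_*(L,m,Q)$ be the least $N$ for which some $Y$ has a spurious minimum, and put $N_*=\infty$ if there is no such $N$. We will see in Section \ref{sec:prelim} that $N_*$ does not depend on $X$ or on $M\geq N$, that it is non-increasing in $L$, and that spurious minima occur for every $N\ge N_*$.

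\subsection{Dichotomy in depth}

For fixed $Q\geq 9$ and large $N$, the width needed to exclude spurious minima for all labels behaves as follows.
\begin{itemize}
\item {\em With two hidden layers, width of order $\sqrt{QN}$ is necessary and sufficient.}
\item {\em With three or more hidden layers, width $N-1$ is sufficient and width $N/3$ is not.}
\end{itemize}
The precise statement is our main theorem.

\begin{theorem}\label{thm:main}
Let $1\le Q\le m$.
\begin{enumerate}
\item[(a)] $N_*(1,m,Q)=\infty$ and $N_*(2,m,1)=\infty$.
\item[(b)] For $Q\ge3$,
\[
 m+1+\frac{(m-Q+1)^2}{Q-1}\;\le\; N_*(2,m,Q)\;\le\; m+1+(m-1)\Big\lceil\frac{m-1}{Q-2}\Big\rceil .
\]
The lower bound also holds for $Q=2$.
\item[(c)] For $L\ge3$ and $Q\ge9$,
\[
 m+2\;\le\; N_*(L,m,Q)\;\le\;3m-4 .
\]
The lower bound holds for all $L$ and $Q$.
\end{enumerate}
\begin{proof}
See Sections \ref{sec:any} and \ref{sec:two}. The upper bound in (c) follows from Theorem \ref{thm:class}.
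\end{proof}
\end{theorem}

The bounds in (b) give $\frac34m^2/Q\le N_*(2,m,Q)\le5m^2/Q$. They also give $N_*(2,m,Q)\sim m^2/Q$ when $Q\to\infty$ and $Q/m\to0$. For a numerical example, take $m=1000$ and $Q=10$. Two hidden layers have no spurious minimum for any labels on up to $110{,}000$ independent inputs. Three hidden layers can have one on $3000$.

The minima behind (c) occur in classification problems with linearly independent reference outputs, which is the setting of \cite{CM}.

\begin{theorem}\label{thm:class}
Let $L\ge3$ and $9\le Q\le m$. Divide the inputs into $Q$ nonempty classes whose sizes satisfy
\[
 N_1=N_2\ge m/2,\qquad N_3\ge m-4,\qquad N_4\ge m-Q+3 .
\]
(This is possible for every $N\ge3m-4$.) Label class $i$ by $y_i\in\R^Q$, where
\[
 y_{1,2}=\tfrac12(e_1+e_2)\pm\tfrac\epsilon2(e_1-e_2),\qquad y_i=e_i\quad(i\ge3).
\]
In each of the following cases there is a spurious minimum which merges classes $1$ and $2$ and fits all other classes exactly:
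\begin{enumerate}
\item[(a)] $\epsilon>0$ is sufficiently small.
\item[(b)] $\epsilon=1$, so that the labels are one-hot, and $N_3,\dots,N_Q$ exceed a constant depending on $\sigma,m,Q,N_1$.
\end{enumerate}
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}
\end{theorem}

\begin{remark}
Every local minimum of a real analytic function is a Lyapunov stable equilibrium of its gradient flow \cite{AK}. For analytic $\sigma$, each of our minima therefore yields an open set of initializations along whose orbits the cost stays bounded away from zero. We do not estimate the size of this set.
\end{remark}

\begin{remark}
We do not determine the order of $N_*$ for $L\ge3$ and $Q\le8$, or for $L=Q=2$. The lower bounds hold for all labels. The constructions use repeated labels, and we make no existence claim for generic regression labels.
\end{remark}

\section{Notations}

\begin{definition}
We use the following conventions.
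\begin{enumerate}
\item Norms are Euclidean or Frobenius, $\odot$ is the entrywise product, and $\one$ is a vector of ones. The $k$th largest singular value of $W$ is $s_k(W)$.
\item $I=\sigma(\R)$, and $\tau=\sigma^{-1}:I\to\R$.
\item $\tilde H$ is the matrix $H$ with the row $\one^T$ appended.
\item $R=F-Y$ is the residual, and $\Delta_\ell=\partial\cC/\partial Z_\ell$. Thus $\Delta_{L+1}=R/N$ and $\Delta_\ell=\sigma'(Z_\ell)\odot W_{\ell+1}^T\Delta_{\ell+1}$. The gradient of $\cC$ with respect to $(W_\ell,b_\ell)$ is $\Delta_\ell\tilde H_{\ell-1}^T$.
\item Near a reference parameter $\theta_*$ with output $F_*$, we put $U=F(\theta)-F_*$ and $E=\|U\|$. Constants $C$ and the symbols $O$ and $o$ then refer to $\theta\to\theta_*$.
\end{enumerate}
\end{definition}

\section{Overparametrized Networks}

In all of our minima, samples with different labels have the same image in the last hidden layer. Separating them would lower their cost, but it would disturb the other outputs by more than it gains. With two hidden layers, that disturbance must be visible at first order. Each sample then supplies fewer than $Q$ linear conditions on about $m^2$ weights. With three hidden layers a second order disturbance is enough, and one convexity inequality among about $m$ samples controls a whole weight matrix.

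\subsection{Other Work}

\begin{itemize}
\item For linearly independent inputs and non-increasing widths, critical points with full rank weights are global minima. This goes back to Gori and Tesi \cite{GT}; see also \cite{NH,NR,CM}. Nguyen and Hein \cite{NH}, whose output layer carries an activation, conjectured that for local minima the rank hypothesis can be dropped. In our model this would mean $N_*=\infty$, and Theorem \ref{thm:main} finds the range of $N$ in which their conclusion holds. Nguyen \cite{Ng} proved that sublevel sets are connected for strictly decreasing widths and bijective activations, which leaves room for non-strict spurious minima.

\item Spurious minima in wide networks with smooth activations are constructed in \cite{PS,DLS}. The inputs there are linearly dependent. For instance, the main theorem of \cite{DLS} assumes $M^2+3M<2N$.

\item The closest earlier count to Theorem \ref{thm:main}(b) is due to Soudry and Carmon \cite{SC}, who require $N$ to be at most the product of two consecutive widths. Their result concerns differentiable local minima of scalar-output leaky ReLU networks with generic multiplicative noise.

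\item We repeatedly move a local minimum along a level set and then reapply the optimality conditions. This device comes from the theory of linear networks \cite{Ka,LvB}. Treating $H_1$ as a free variable gives an unregularized form of the deep unconstrained features model \cite{SML}. The merging of small classes in Theorem \ref{thm:class}(b) resembles the minority collapse of \cite{FHLS}, which concerns global minimizers under norm constraints.
\end{itemize}

\subsection{Preliminaries}\label{sec:prelim}

Since $X$ has independent columns, the map $(W_1,b_1)\mapsto H_1$ is continuous, open and onto $I^{m\times N}$. We may therefore replace $(W_1,b_1)$ by $H_1$ in $\theta$, which removes $X$ from the problem. An invertible affine map, which the next layer can undo, moves any finite subset of $\R^m$ into $I^m$; this is the device of \cite[Lemma 2]{CM}. So we may let $H_1$ range over all of $\R^{m\times N}$.

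For $L=1$, zero loss is attained by taking $H_1$ to be $Y$ padded with zeros. If a layer is inserted at the bottom, the new $H_2$ plays the role of the old $H_1$ and can take any value in $I^{m\times N}$. The new cost is the old one composed with a continuous map. Hence both zero loss and spurious minima persist as $L$ increases. A spurious minimum also persists when we add a sample labelled by its current output.

All our constructions rest on the following criterion.

\begin{lemma}\label{lem:crit}
Suppose that at $\theta_*$ we have $\rank\tilde H_L=m+1$ and $a^TW_{L+1}=0$ for a unit vector $a\in\R^Q$. Suppose that some nonzero $d\in\R^N$ with $d\perp\one$ satisfies
\begin{equation}\label{eq:rigid}
 |H_L(\theta)d|\le CE\qquad\text{for all $\theta$ near $\theta_*$.}
\end{equation}
Then $\theta_*$ is a spurious minimum for $Y=F_*+\epsilon\, ad^T$ whenever $\epsilon>0$ is small enough.
\begin{proof}
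We have
\begin{equation}\label{eq:diff}
 2N\big(\cC(\theta)-\cC(\theta_*)\big)=E^2-2\epsilon\, a^TUd .
\end{equation}
The row $a^TF_*$ is constant, so $a^TU=\omega^T\tilde H_L(\theta)$ for some $\omega\in\R^{m+1}$. The rank hypothesis gives $|\omega|\le CE$. Hence $|a^TUd|\le CE^2$, and \eqref{eq:diff} is nonnegative for small $\epsilon$.
\end{proof}
\end{lemma}

We also need point configurations in general position. The derivative $\sigma^{(m+1)}$ is nonzero on some interval, and by Rolle's theorem each lower derivative has finitely many zeros there. So we can fix $c\in\R$ with
\[
 \sigma^{(k)}(c)\ne0\qquad(1\le k\le m).
\]

\begin{lemma}\label{lem:points}
Let $3\le n\le m$. The following hold for all sufficiently small $\eta>0$.
\begin{enumerate}
\item[(i)] The points $(\sigma(c+\eta pl))_{l=1}^m$, $0\le p\le m$, are affinely independent. For each nonempty $S\subset\{1,\dots,m\}$, the matrix $[\sigma'(c+\eta pl)]_{1\le p\le|S|,\,l\in S}$ is invertible.
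\item[(ii)] Let $\zeta_j=\big(c+\eta\cos\frac{2\pi(l-j)}n\big)_{l=1}^n$ and $P_j=\sigma(\zeta_j)$ for $1\le j\le n$. The $P_j$ are affinely independent. They have a common coordinate sum $n\bar h$ and barycenter $\bar h\one$, where $\bar h\ne\sigma(c)$. Moreover, $\sigma'(\zeta_j)\cdot(\zeta_j-c\one)\ne0$.
\end{enumerate}
\begin{proof}
(i) For smooth $g$, Taylor's formula and the Cauchy--Binet formula give
\[
 \det[g(\eta x_py_l)]_{p,l=1}^r=\eta^{r(r-1)/2}\Big(\prod_{i=0}^{r-1}\frac{g^{(i)}(0)}{i!}\prod_{p<l}(x_l-x_p)(y_l-y_p)+O(\eta)\Big).
\]
For the first claim, take $g(t)=1+\sigma(c+t)-\sigma(c)$ and let both sets of nodes be $0,\dots,m$. For the second, take $g(t)=\sigma'(c+t)$.

(ii) The matrix with columns $P_j$ is a symmetric circulant. Put $\phi_l=2\pi l/n$. The eigenvalue at frequency $\pm k$, $1\le k\le n/2$, is $\sum_l\sigma(c+\eta\cos\phi_l)e^{ik\phi_l}$. The sum $\sum_l\cos^r(\phi_l)e^{ik\phi_l}$ vanishes for $r<k$ and is positive for $r=k$. The eigenvalue is therefore a nonzero multiple of $\eta^k$ up to $O(\eta^{k+1})$. So the matrix is injective on $\one^\perp$, which is affine independence. Finally, $\bar h-\sigma(c)=\frac14\sigma''(c)\eta^2+O(\eta^3)$ and $\sigma'(\zeta_j)\cdot(\zeta_j-c\one)=\frac n2\sigma''(c)\eta^2+O(\eta^3)$.
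\end{proof}
\end{lemma}

\subsection{Arbitrary Depth}\label{sec:any}

A point which is close enough to a local minimum and has the same cost is again a local minimum. We use this fact without further comment.

\begin{proposition}\label{prop:any}
If $Y$ has a spurious minimum, then $L\ge2$ and $N\ge m+2$. If $L=2$, it has one at which
\begin{equation}\label{eq:first}
 \rank\tilde H_2=m+1,\qquad W_3^TR=0,\qquad R\tilde H_2^T=0 .
\end{equation}
\begin{proof}
At a spurious minimum, let $k$ be the least index with $\Delta_k\ne0$. Choose the minimum so that $k$ is as small as possible. Since $H_1$ is free, $\Delta_1=0$. Thus $k\ge2$ and $W_k^T\Delta_k=0$, which implies $\rank W_k<m$.

Suppose that $k=2$, and take $0\neq v\in\ker W_2$. Replacing $H_1$ by $H_1+vx^T$ changes neither $Z_2$ nor $\Delta_2$. Stationarity in $W_2$ then gives $\Delta_2xv^T=0$ for all small $x\in\R^N$, a contradiction. Hence $3\le k\le L+1$.

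Suppose next that $\nu^TH_{k-1}+\nu_0\one^T=0$ with $\nu\ne0$. Replacing $(W_k,b_k)$ by $(W_k+x\nu^T,b_k+\nu_0x)$ changes neither $Z_k$ nor $\Delta_k$. It turns $\Delta_{k-1}$ into $\sigma'(Z_{k-1})\odot\nu x^T\Delta_k$, which is nonzero for suitable small $x$. This contradicts the choice of $k$. So $\tilde H_{k-1}$ has rank $m+1$. Its kernel contains the rows of $\Delta_k\neq0$, whence $N\ge m+2$. For $L=2$ we have $k=3$, which gives \eqref{eq:first}.
\end{proof}
\end{proposition}

This proves the first claim of Theorem \ref{thm:main}(a) and the lower bound in (c). In particular, the networks with $m=M>N$ treated in \cite{CM} have no spurious minima at any depth.

\subsection{Two Hidden Layers}\label{sec:two}

The next proposition gives the second claim of (a) and the lower bound in (b).

\begin{proposition}
If $L=2$ and a spurious minimum exists, then $(m-Q+1)^2\le(Q-1)(N-m-1)$.
\begin{proof}
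Take a spurious minimum satisfying \eqref{eq:first}. Then $q=\rank W_3\le Q-1$, and $K=\ker\tilde H_2\subset\R^N$ has dimension $N-m-1$. Let $S=\sigma'(Z_2)$ and $\Sigma_j=\diag(Se_j)$.

{\em Step 1: a second order condition.} Move $(H_1,W_2)$ along a line. Let $H(t)$ be the resulting value of $H_2$, with initial velocity $\dot H=S\odot(\dot W_2H_1+W_2\dot H_1)$. We claim that
\begin{equation}\label{eq:second}
 W_3\dot H\text{ vanishes on }K\quad\Longrightarrow\quad \dot HR^T=0 .
\end{equation}
Under the hypothesis, $W_3\dot H=-A_0\tilde H_2$ for some $A_0$, and \eqref{eq:first} gives $R^TA_0=0$. For arbitrary $A\in\R^{Q\times m}$, move $[W_3\;b_3]$ at the same time with velocity $A_0+[A\;0]$. Then
\[
 F(t)-F(0)=W_3(H(t)-H_2)+tA_0\tilde H(t)+tAH(t)=tAH_2+O(t^2).
\]
The first two terms of the middle expression are orthogonal to $R$, and $RH_2^T=0$. Therefore
\[
 2N\big(\cC(t)-\cC(0)\big)=t^2\big(2\langle R\dot H^T,A\rangle+\|AH_2\|^2\big)+O(t^3).
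\]
Taking for $A$ a small negative multiple of $R\dot H^T$ proves \eqref{eq:second}.

{\em Step 2: $\rank W_2\le q$.} Fix a nonzero row $d^T$ of $R$ and an index $j$ with $d_j\ne0$. If $\rank W_2>q$, there is an $x$ with $W_2x\ne0$ and $W_3\Sigma_jW_2x=0$. The choice $\dot H_1=xe_j^T$, $\dot W_2=0$ then violates \eqref{eq:second}.

{\em Step 3: a family of linear maps.} By Step 2 there is a matrix $O\in\R^{m\times(m-q)}$ with orthonormal columns in $\ker W_2$. The component $\Xi=O^TH_1$ can be varied in an open set without changing $Z_2$, and \eqref{eq:second} holds at all the resulting local minima. Define
\[
 \cG_0=\{W_3^T\Lambda:\ \text{the rows of $\Lambda\in\R^{Q\times N}$ lie in }K\},\qquad
 \cG=\cG_0+\{vd^T:v\in\ker W_3\},
\]
\[
 \Phi_\Xi:\cG\to\R^{m\times(m-q)},\qquad\Phi_\Xi(G)=(S\odot G)\Xi^T .
\]
The choice $\dot W_2=BO^T$, $\dot H_1=0$ gives $\dot H=S\odot B\Xi$ and $\langle\Phi_\Xi(G),B\rangle=\langle G,\dot H\rangle$. If $B\perp\Phi_\Xi(\cG_0)$, then $W_3\dot H$ vanishes on $K$. By \eqref{eq:second} we get $\dot Hd=0$, so that $B\perp\Phi_\Xi(\cG)$. Thus $\Phi_\Xi(\cG)=\Phi_\Xi(\cG_0)$. It follows that
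\begin{equation}\label{eq:rankup}
 \rank\Phi_\Xi\le\dim\cG_0=q(N-m-1),
\end{equation}
and that for each $v\in\ker W_3$ there is a matrix $G_v\in(vd^T+\cG_0)\cap\ker\Phi_\Xi$.

{\em Step 4: varying $\Xi$.} Choose $\Xi$ in the open set so that $\rank\Phi_\Xi$ is maximal. Then
\[
 \Phi_{\dot\Xi}(G)\in\ran\Phi_\Xi\qquad\text{for all $\dot\Xi$ and all $G\in\ker\Phi_\Xi$,}
\]
since otherwise $\Phi_{\Xi+t\dot\Xi}=\Phi_\Xi+t\Phi_{\dot\Xi}$ would have larger rank for small $t\neq0$. Taking $\dot\Xi=xe_j^T$ shows that $\ran\Phi_\Xi$ contains $(\Sigma_jG_ve_j)x^T$ for all $x\in\R^{m-q}$ and $v\in\ker W_3$. The orthogonal projection of $G_ve_j$ onto $\ker W_3$ is $d_jv$, so the vectors $G_ve_j$ span at least $m-q$ dimensions. Hence $\rank\Phi_\Xi\ge(m-q)^2$. The claim follows from \eqref{eq:rankup} and $q\le Q-1$.
\end{proof}
\end{proposition}

We now prove the upper bound in (b).

\begin{proposition}
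Let $L=2$, $Q\ge3$ and $k=\lceil(m-1)/(Q-2)\rceil$. For $N=m+1+k(m-1)$, some $Y$ has a spurious minimum.
\begin{proof}
Fix $\eta$ as in Lemma \ref{lem:points}(i), and define $\theta_*$ as follows. The columns of $H_1$ are the points $\eta pe_1$ for $0\le p\le m$, and the points $\eta pe_1+e_i$ for $1\le p\le k$ and $2\le i\le m$. Put $W_2=(1,2,\dots,m)^Te_1^T$, $b_2=c\one$ and $b_3=0$. Partition $\{2,\dots,m\}$ into $Q-2$ sets of size at most $k$. The rows of $W_3$ are $e_1^T$, then the indicator vectors of these sets, and then a zero row.

By Lemma \ref{lem:points}(i), $\tilde H_2$ has rank $m+1$, and the matrices
\[
 J_p=W_3\diag\big(\sigma'(c+\eta pl)\big)_{l=1}^m\qquad(1\le p\le k)
\]
have no common nonzero null vector. We keep the $J_p$ fixed and let $\theta$ vary near $\theta_*$.

Let $\xi_{pi}=e_i+o(1)$ be the difference of the columns of $H_1$ which started at $\eta pe_1+e_i$ and $\eta pe_1$. Put $\zeta_{pi}=W_2\xi_{pi}$ and $r=\max|\zeta_{pi}|$. These two samples have equal outputs at $\theta_*$, so
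\begin{equation}\label{eq:pin}
 J_p\zeta_{pi}=O(E)+o(r).
\end{equation}
Write $W_2=\alpha e_1^TW_2+B$ with $\alpha=W_2e_1/(W_2)_{11}$. Then $Be_1=0$ and $\zeta_{pi}=\alpha\, e_1^T\zeta_{pi}+B\xi_{pi}$. The first row of \eqref{eq:pin} shows that $e_1^T\zeta_{pi}=O(E)+o(r)$. The same bound therefore holds for $J_pB\xi_{pi}$. The basis $e_1,\xi_{p2},\dots,\xi_{pm}$ is close to the standard one, so the bound holds for each $J_pB$, and hence for $B$. We obtain $r=O(E)+o(r)$, that is, $r=O(E)$.

Thus \eqref{eq:rigid} holds when $d$ has entries $1$ and $-1$ at one such pair of samples and zeros elsewhere. Lemma \ref{lem:crit} applies with $a=e_Q$.
\end{proof}
\end{proposition}

\subsection{Three Hidden Layers}

A strictly convex function cannot take the same value at the vertices of a simplex and at an interior point, unless the simplex has collapsed. The next lemma is a stable form of this observation. In our applications, $(W,b)$ is one layer and $G$ is the part of the network above it.

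\begin{lemma}\label{lem:convex}
Let $W_*\in\R^{m\times m}$ have rank $\rho<m$. Let $h_0^*,\dots,h_n^*$ lie in a translate of $\ker W_*$, with $h_0^*$ in the interior of the convex hull of the others relative to that translate. Put $z_*=W_*h_0^*+b_*$. Let $G_*:\R^m\to\R^Q$ be smooth, with derivative $J$ at $z_*$. Assume that
\begin{enumerate}
\item[(i)] $J$ is injective on $\ran W_*$;
\item[(ii)] for some $\lambda\in\R^Q$ with $\lambda^TJW_*=0$, the Hessian $A$ of $\lambda\cdot G_*$ at $z_*$ is definite on $\ker J$.
\end{enumerate}
Let $(W,b,h_j)$ be close to $(W_*,b_*,h_j^*)$, and let $G$ be $C^2$-close to $G_*$ near $z_*$. Put $z_j=Wh_j+b$ and $\cE=\max_j|G(z_j)-G(z_0)|$. Then
\[
 \max_j|z_j-z_0|^2+s_{\rho+1}(W)^2\le C\cE .
\]
\begin{proof}
Let $\sP$ be the orthogonal projection onto the right singular space of the $m-\rho$ smallest singular values of $W$. As $W\to W_*$, we have $\ran\sP\to\ker W_*$ and $\ran W(1-\sP)\to\ran W_*$. Put $\xi_j=h_j-h_0$, $\zeta_j=W\xi_j$ and $r=\max_j|\zeta_j|$ for $1\le j\le n$.

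The convex hull of the $\sP\xi_j$ contains a ball of fixed radius about $0$ in $\ran\sP$. This has two consequences. First, $s_{\rho+1}(W)\le C\max_j|W\sP\xi_j|\le Cr$. Second, there are convex weights $p_j$, bounded below by a positive constant, with $\sum p_j\sP\xi_j=0$. To find them, write a small negative multiple of $\sum\sP\xi_j$ as a convex combination. In particular, $\bar\zeta=\sum p_j\zeta_j$ lies in $\ran W(1-\sP)$.

With $J'=DG(z_0)=J+o(1)$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
 G(z_j)-G(z_0)=J'\zeta_j+\tfrac12D^2G_*(z_*)[\zeta_j,\zeta_j]+o(r^2).
\end{equation}
Hence $|J'\bar\zeta|\le\cE+Cr^2$, and (i) gives $|\bar\zeta|\le C(\cE+r^2)$. By (ii), $\lambda^TJ'\bar\zeta=o(|\bar\zeta|)$. Pairing \eqref{eq:taylor} with $\lambda$ and averaging, we obtain
\[
 \Big|\sum p_jA[\zeta_j,\zeta_j]\Big|\le C\cE+o(r^2).
\]
After changing the sign of $\lambda$ if necessary, $A+C_0J^TJ$ is positive definite for some constant $C_0$. Also $|J\zeta_j|\le\cE+o(r)$. It follows that $r^2\le C\cE+o(r^2)$, which proves the claim.
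\end{proof}
\end{lemma}

One application of Lemma \ref{lem:convex} gives a bound of order $\sqrt E$, whereas \eqref{eq:rigid} requires order $E$. We will apply it to both $W_2$ and $W_3$ and multiply the bounds. This is where the third hidden layer is needed.

\section{Proof of Theorem \ref{thm:class}}\label{sec:proof}

\begin{proof}
By Section \ref{sec:prelim}, it suffices to treat $L=3$.

\medskip\noindent
{\em Step 1: the second layer.} Put $n=m-5\ge4$, and write points of $\R^m$ as $(x;\,p_1,p_2;\,x_1',x_2';\,g)$ with $x\in\R^n$. Fix $\zeta_j$, $P_j$ and $\bar h$ as in Lemma \ref{lem:points}(ii), and fix $c'$ with $\sigma'(c')\ne\sigma'(c)$. Let $\varsigma_1=-1$ and $\varsigma_2=\dots=\varsigma_n=1$. Denote the averages by $P_0=\bar h\one$ and $\varsigma_0=(n-2)/n$. For $\beta,\hat\beta\in I$ and small $s>0$, to be chosen below, set
\begin{align*}
 h_j&=\big(P_j;\ \beta+\varsigma_js,\ \beta-\varsigma_js;\ (P_j)_1,\ (P_j)_2;\ \sigma(0)\big)\qquad(0\le j\le n),\\
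 \hat h&=\big(\sigma(c)\one;\ \hat\beta,\ \hat\beta;\ \sigma(c'),\ \sigma(c');\ \sigma(1)\big).
\end{align*}
The points $h_1,\dots,h_n$ form a simplex with barycenter $h_0$. Its direction space has codimension $6$ and equals
\[
 V=\big\{(v;\ s\varphi(v),-s\varphi(v);\ v_1,v_2;\ 0):\ v\in\R^n,\ v\perp\one\big\}.
\]
Here the linear form $\varphi$ is defined by $\varphi(P_j-P_k)=\varsigma_j-\varsigma_k$, so it is independent of $\beta,\hat\beta,s$.

Put $z_j=\tau(h_j)$, $\hat z=\tau(\hat h)$ and $\Sigma=\diag\sigma'(\hat z)$. Let $\cA$ be the affine hull of $z_0,\dots,z_n,\hat z$, with direction space $\cA_0$. We choose $\beta,\hat\beta,s$ so that the following hold.
\begin{enumerate}
\item[(A1)] $\cA_0\cap\Sigma^{-1}V=0$.
\item[(A2)] There is a vector $u$, orthogonal to $\cA_0$ and to $\Sigma^{-1}V$, such that the quadratic form $\diag(u\odot\tau''(\hat h))$ is definite on $V$.
\item[(A3)] There is a linear map $\Pi:\R^m\to\R^2$, vanishing on $V$ and on $\hat h-h_0$, such that $\Pi(\sigma(\cA)-h_0)$ contains a neighborhood of $0$.
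\end{enumerate}

For (A1), let $\xi\in\cA_0$ with $\Sigma\xi\in V$. Its $g$-component vanishes, so $\xi\in\spn\{z_j-z_0\}$. Hence its $x$-component is a combination of $\one$, $(\cos\frac{2\pi l}n)_l$ and $(\sin\frac{2\pi l}n)_l$, and its components satisfy $x_i'=x_i$ for $i=1,2$. The condition $\Sigma\xi\in V$ gives $x\perp\one$ and $\sigma'(c')x_i'=\sigma'(c)x_i$. So $x$ is a pure first harmonic with $x_1=x_2=0$, which forces $x=0$. An element of $V$ is determined by its $x$-component, so $\xi=0$.

For (A2), assume $\tau''(\beta)\ne0$ and put $T(t)=\tau(\beta+t)+\tau(\beta-t)$. Then
\[
 T(s)-T(\varsigma_0s)=(1-\varsigma_0^2)\tau''(\beta)s^2+o(s^2),
\]
which is nonzero for small $s$. Define
\[
 u=(\one;\ \mu,\mu;\ 0,0;\ \mu'),\qquad \mu=\frac{n(\tau(\bar h)-c)}{T(s)-T(\varsigma_0s)} .
\]
For $j\ge1$ we get $u\cdot z_j=nc+\mu T(s)=u\cdot z_0$. The $g$-component of $z_j$ is $0$ and that of $\hat z$ is $1$, so we can choose $\mu'$ with $u\cdot\hat z=u\cdot z_0$. Thus $u\perp\cA_0$. The description of $V$ shows that $u\perp\Sigma^{-1}V$. On $V$, the quadratic form equals
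\[
 \tau''(\sigma(c))\,|v|^2+2\mu s^2\,\tau''(\hat\beta)\,\varphi(v)^2 .
\]
Here $\tau''(\sigma(c))=-\sigma''(c)/\sigma'(c)^3\ne0$. As $s\to0$, the product $\mu s^2\tau''(\beta)$ tends to a constant independent of $\beta$ and $\hat\beta$. So the form is definite for small $s$, provided that $|\tau''(\hat\beta)/\tau''(\beta)|$ is small enough.

This ratio can be made arbitrarily small. Otherwise $|\tau''|$ would lie between two positive constants on $I$. The upper bound and $\tau(I)=\R$ would force $I=\R$, and the lower bound would then make $\tau'$ change sign.

For (A3), let
\[
 \Pi(x;\,p_1,p_2;\,x_1',x_2';\,g)=(\one\cdot x-\kappa_1g,\ \ p_1+p_2-\kappa_2g),
\]
with $\kappa_1,\kappa_2$ chosen so that $\Pi\hat h=\Pi h_0$. Then $\Pi V=0$, and in particular $\Pi h_1=\Pi h_0$. It is enough to show that $\Pi\circ\sigma|_{\cA}$ has rank two at $z_1$.

Since $n\ge4$, the vector $\zeta_1-c\one$ is a combination of the differences $\zeta_j-\zeta_k$ with $j,k\ge2$. The same combination of the $z_j-z_k$ has zero $p$- and $g$-components. In this direction the first component of $\Pi\circ\sigma$ has nonzero derivative by Lemma \ref{lem:points}(ii), and the second has zero derivative.

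Next, the $p$-component of $z_2-z_1$ is nonzero with sum zero, while that of $z_1-z_0$ has sum $T(s)-T(\varsigma_0s)\ne0$. These components span $\R^2$, and both vectors have zero $g$-component. So the second component of $\Pi\circ\sigma$ has nonzero derivative along one of them. This proves (A3).

\medskip\noindent
{\em Step 2: the third layer.} Let $\Gamma\in\R^{m\times2}$ have rows $(\cos\frac{2\pi l}m,\sin\frac{2\pi l}m)$. Choose $\Omega\in\R^{m\times m}$ of rank $4$ with $\ker\Omega\cap\ker\Pi=V$, and with range orthogonal to $\one$ and to $\ran\Gamma$. Then $\cB=\ran\Gamma\oplus\ran\Omega$ is a six-dimensional subspace of $\one^\perp$. Define
\[
 W_3=\Gamma\Pi+\delta\Omega,\qquad b_3=c\one-W_3h_0,\qquad\psi_\delta(z)=\sigma(W_3\sigma(z)+b_3).
\]
For $\delta>0$ we have $\ker W_3=V$ and $\ran W_3=\cB$. The map $\psi_\delta$ sends every $z_j$ to $o=\sigma(c)\one$. It sends $\hat z$ to $\hat o=\sigma(c\one+\delta w)$, where $w=\Omega(\hat h-h_0)\in\cB$. We have $w\ne0$ because $\hat h-h_0\in\ker\Pi\setminus V$.

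By (A3), for small $\eta'>0$ there are points $z_1',\dots,z_m'\in\cA$ with
\[
 \Pi(\sigma(z_k')-h_0)=\eta'\big(\cos\tfrac{2\pi k}m,\ \sin\tfrac{2\pi k}m\big).
\]
The points $P_k'=\psi_0(z_k')$ are those of Lemma \ref{lem:points}(ii) in dimension $m$. Hence the vectors $P_k'-P_1'$, $k\geq2$, form a basis of $\one^\perp$, and $o-P_1'\notin\one^\perp$. By the exchange lemma we can renumber the $z_k'$ so that
\[
 K_0\oplus\cB=\one^\perp,\qquad\text{where}\quad K_\delta=\spn\{\psi_\delta(z_k')-\psi_\delta(z_1'):k\le m-6\}.
\]
Since $w\notin K_0$, we can also arrange that replacing $P_m'-P_1'$ by $w$ leaves a basis of $\one^\perp$.

As $\delta\to0$, we have $K_\delta\to K_0$ and $(\hat o-o)/\delta\to\sigma'(c)w$. Moreover, $\Sigma'=\diag\sigma'(c\one+\delta w)$ tends to a positive multiple of the identity. We can therefore fix $\delta>0$ so small that:
\begin{enumerate}
\item[(B1)] The $m+1$ points $\hat o,\ o,\ \psi_\delta(z_1'),\dots,\psi_\delta(z_{m-1}')$ are affinely independent. We call them {\em sites}.
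\item[(B2)] $K_\delta\cap\cB=K_\delta\cap\Sigma'\cB=0$.
\item[(B3)] The hyperplane $K_\delta+\cB$ has a normal vector $u'$ with positive entries.
\end{enumerate}

\medskip\noindent
{\em Step 3: the output layer and the samples.} By (B1), we can define the affine map $(W_4,b_4)$ by its values at the sites. Send $\hat o$ to $\frac12(e_1+e_2)$ and $o$ to $e_3$. Send $\psi_\delta(z_k')$ to $e_4$ for $k\le m-Q+3$, and the remaining $Q-4$ sites to $e_5,\dots,e_Q$. The distinct values are affinely independent, so $\ker W_4$ is spanned by differences of the sites sent to $e_4$. Since $Q\ge9$, we obtain
\[
 \ker W_4\subset K_\delta,\qquad\text{and}\qquad a^TW_4=0\quad\text{for }a=(e_1-e_2)/\sqrt2 .
\]

Let $W_2$ be the orthogonal projection onto $\cA_0$, and let $b_2=\hat z$. By choosing $H_1$, we can place each column of $Z_2$ anywhere in $\cA$. Distribute class $3$ over the $m-4$ points $z_0,\dots,z_n$. Distribute each class $i\ge4$ over those $z_k'$ whose site is sent to $e_i$. The class sizes allow us to use every one of these points.

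For classes $1$ and $2$, choose the columns of $H_1$ in $\ker W_2$, so that they are all mapped to $\hat z$. Choose them to include the vertices and the barycenter of a full-dimensional simplex in $\ker W_2$. This is possible because $\dim\ker W_2+2\le m\le N_1+N_2$.

This defines $\theta_*$, and $\tilde H_3$ has rank $m+1$ by (B1). Let $d$ equal $1$ on class $1$, $-1$ on class $2$, and $0$ elsewhere. The labels of the theorem are then
\[
 Y=F_*+\frac\epsilon{\sqrt2}\,ad^T .
\]

\medskip\noindent
{\em Step 4: proof of (a).} We verify \eqref{eq:rigid}, marking the weights at $\theta_*$ by a star. In both applications of Lemma \ref{lem:convex} below, the samples involved have equal outputs at $\theta_*$, so that $\cE\le2E$.

First apply the lemma to $W_3$, with $G(z)=W_4\sigma(z)+b_4$, and to $n+1$ samples of class $3$ whose columns in $H_2$ start at $h_0,\dots,h_n$. Here $z_*=c\one$ and $J=\sigma'(c)W_4^*$, so (i) follows from (B2). Since $u'\perp\ker W_4^*$, we can write $u'=W_4^{*T}\lambda$. Then $\lambda^TJW_3^*=0$, and the Hessian $\sigma''(c)\diag(u')$ is definite by (B3). We conclude that
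\begin{equation}\label{eq:half1}
 s_7(W_3)\le C\sqrt E .
\end{equation}

Next apply it to $W_2$, with $G(z)=W_4\sigma(W_3\sigma(z)+b_3)+b_4$, and to all samples of classes $1$ and $2$. Here $z_*=\hat z$ and $J=W_4^*\Sigma'W_3^*\Sigma$. By (B2) we have $\ker J=\Sigma^{-1}V$, so (i) is (A1). By (A2), $u=J^T\lambda$ for some $\lambda$, and $\lambda^TJW_2^*=0$. For $\xi\in\ker J$ we have $W_3^*\Sigma\xi=0$, so only the inner activation contributes to the Hessian:
\[
 A[\xi,\xi]=\sum_lu_l\frac{\sigma''(\hat z_l)}{\sigma'(\hat z_l)}\,\xi_l^2=-\sum_lu_l\,\tau''(\hat h_l)\,(\Sigma\xi)_l^2 .
\]
This form is definite by (A2). Thus the difference $\chi$ of any two columns of $H_2$ in classes $1$ and $2$ satisfies
\begin{equation}\label{eq:half2}
 |\chi|\le C\sqrt E .
\end{equation}

The corresponding difference in $Z_3$ is $W_3\chi$. Let $\sP$ be the projection associated with $W_3$ in the proof of Lemma \ref{lem:convex}. Multiplying \eqref{eq:half1} and \eqref{eq:half2} gives $W_3\sP\chi=O(E)$. The difference of the two outputs is $(W_4^*\Sigma'+o(1))W_3\chi$, and its norm is at most $2E$. Therefore
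\[
 (W_4^*\Sigma'+o(1))\,W_3(1-\sP)\chi=O(E).
\]
The range of $W_3(1-\sP)$ tends to $\cB$, on which $W_4^*\Sigma'$ is injective by (B2). Hence $W_3\chi=O(E)$. Pairing the samples of class $1$ with those of class $2$, we find
\begin{equation}\label{eq:done}
 |H_3d|\le CE .
\end{equation}
Lemma \ref{lem:crit} now proves (a).

\medskip\noindent
{\em Step 5: proof of (b).} Step 4 used only $2N_1+n+1$ samples, so the constant in \eqref{eq:done} is independent of $N_3,\dots,N_Q$. Suppose that these sizes are at least $m\nu$, for a positive integer $\nu$. Index the sites by $i=0,\dots,m$, with $i=0$ for $\hat o$, and let $n_i$ be the number of samples at site $i$. Then $n_0=|d|^2$, and we can arrange $n_i\ge\nu$ for $i\ge1$. Below, $C$ is independent of $\nu$.

Let $f_i$ be the output at site $i$ for $\theta_*$. For $\theta$ near $\theta_*$, let $\bar H_i$ and $\bar U_i$ be the averages of the columns of $H_3$ and of $U$ over the samples of that site. By (B1) and \eqref{eq:done},
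\[
 H_3d=\sum_it_i\bar H_i,\qquad\sum_it_i=0,\qquad|t|\le CE .
\]
Since $F_*d=0$, it follows that
\begin{equation}\label{eq:Ud}
 Ud=W_4H_3d=\sum_it_if_i+\sum_it_i\bar U_i .
\end{equation}
Put $E_1=|a^TU|$ and $E_2=\|(1-aa^T)U\|$, so that $E^2=E_1^2+E_2^2$. We have $a\perp f_i$ and $|a^T\bar U_i|\le E_1/\sqrt{n_i}$. The components of \eqref{eq:Ud} along $a$ and orthogonal to $a$ therefore give
\[
 |a^TUd|\le\frac{|t_0|}{\sqrt{n_0}}E_1+\frac{C}{\sqrt\nu}E^2,\qquad
 \Big|\sum_it_if_i\Big|\le\sqrt{n_0}\,E_2+CE^2 .
\]
The first two coordinates of $\sum t_if_i$ equal $t_0/2$, and the other $Q-2$ sum to $-t_0$. By the Cauchy--Schwarz inequality,
\[
 \Big|\sum_it_if_i\Big|^2\ge\Big(\frac12+\frac1{Q-2}\Big)t_0^2=\frac{t_0^2}{2(1-2/Q)} .
\]
Combining these three estimates with $2E_1E_2\le E^2$, we obtain
\[
 \sqrt2\,|a^TUd|\le\Big(\sqrt{1-2/Q}+\frac C{\sqrt\nu}+CE\Big)E^2 .
\]
For large $\nu$ and $\theta$ near $\theta_*$, the right side is at most $E^2$. By \eqref{eq:diff}, applied to $Y=F_*+ad^T/\sqrt2$, the point $\theta_*$ is a local minimum. Its cost is $N_1/(2N)>0$.
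\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} P.-A. Absil, K. Kurdyka, {\em On the stable equilibrium points of gradient systems}, Systems Control Lett. 55 (2006), 573--577.

\bibitem{CM} T. Chen, A. G. Moore, {\em Zero loss guarantees and explicit minimizers for generic overparametrized Deep Learning networks}, arXiv:2502.14114.

\bibitem{DLS} T. Ding, D. Li, R. Sun, {\em Sub-optimal local minima exist for neural networks with almost all non-linear activations}, arXiv:1911.01413.

\bibitem{FHLS} C. Fang, H. He, Q. Long, W. J. Su, {\em Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training}, Proc. Natl. Acad. Sci. USA 118 (2021).

\bibitem{GT} M. Gori, A. Tesi, {\em On the problem of local minima in backpropagation}, IEEE Trans. Pattern Anal. Mach. Intell. 14 (1992), 76--86.

\bibitem{Ka} K. Kawaguchi, {\em Deep learning without poor local minima}, arXiv:1605.07110.

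\bibitem{LvB} T. Laurent, J. von Brecht, {\em Deep linear networks with arbitrary loss: all local minima are global}, arXiv:1712.01473.

\bibitem{Ng} Q. Nguyen, {\em On connected sublevel sets in deep learning}, arXiv:1901.07417.

\bibitem{NH} Q. Nguyen, M. Hein, {\em The loss surface of deep and wide neural networks}, arXiv:1704.08045.

\bibitem{NR} M. Nouiehed, M. Razaviyayn, {\em Learning deep models: critical points and local openness}, arXiv:1803.02968.

\bibitem{PS} H. Petzka, C. Sminchisescu, {\em Non-attracting regions of local minima in deep and wide neural networks}, arXiv:1812.06486.

\bibitem{SC} D. Soudry, Y. Carmon, {\em No bad local minima: data independent training error guarantees for multilayer neural networks}, arXiv:1605.08361.

\bibitem{SML} P. S\'uken\'{\i}k, M. Mondelli, C. Lampert, {\em Deep neural collapse is provably optimal for the deep unconstrained features model}, arXiv:2305.13165.

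\end{thebibliography}

\end{document}
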